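# Active Learning of the Exact Empirical Risk Minimizer

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A supervised learner labels all $T$ of its examples and returns the empirical risk minimizer (ERM). An active learner pays only for the labels it requests, and is usually asked to match the supervised error bound. In this work, we ask it to return *the same hypothesis* as the supervised learner, with probability $1-\delta$. We call such a learner *exact*. It inherits every statistical property of the ERM, up to this failure probability.

Exact learning is implicit in the algorithm of Beygelzimer, Hsu, Langford and Zhang [4], which either queries or synthesizes each label of a stream. Their Lemma 2 places both its output and the ERM in a set of hypotheses that agree wherever a label was synthesized. Within that set, synthesized and true labels give the same error differences, so the output is an ERM. Like its predecessors [1, 8], the algorithm queries about $\theta\nu T$ labels, where $\nu$ is the best error in the class and $\theta$ is the disagreement coefficient [9]. For a class of $N$ hypotheses, $\theta$ can be of order $N$.

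If only an error bound is to be matched, the factor $\theta$ can be reduced [12, 16]. Hanneke [10] removed it from the leading term, meeting the $\nu T$ lower bound of [3]. These methods do not recover the ERM, and to our knowledge $\theta\nu T$ has remained the best general bound for doing so. One might expect it to be necessary, since the identity of the ERM can hinge on a single label.

We show that it is not, and we determine the price of exactness in a stream. For every finite class and every distribution, a one-pass exact learner needs only
$$O\left(\min\left\{\theta,\ \frac{\log^2(N/\delta)}{\delta^2}\right\}\cdot\Big(\nu T+(NT)^{2/3}\log^{1/3}(N/\delta)\Big)\right)$$
labels. For constant $\delta$ and large $T$, this replaces $\theta$ by $\log^2N$.

The leading term is optimal in the worst case as $T\to\infty$. Let $K=\min\{\theta,\log^2N/\delta^2,1/\nu\}$. We prove a lower bound of $\Omega(K\nu T)$ whenever $K$ exceeds an absolute constant and $\delta$ lies between $1/\ln N$ and a small absolute constant. So exactness costs strictly more than matching an error bound, and the leading term of [4] is optimal when $\theta$ is small.

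A learner that may return to earlier examples can do much better in $\delta$. Given a bound $\bar\theta$ on the disagreement coefficients of all hypotheses, it is exact and, with probability $9/10$, uses $\nu T+\bar\theta^{1/3}T^{2/3}$ labels times a polynomial in $\log(N/\delta)$.

Both upper bounds rest on a new isolation lemma, which says that a random sample leaves few hypotheses close to winning. Classical isolation lemmas [13, 2] lose a factor polynomial in the size of the ground set, which here would be the sample. Gaussian anti-concentration [14, 7] treats one potential winner at a time. Stability results for ERM [5] locate the winner only approximately. Our lemma treats all potential winners together and loses only $\log N$.

Unlike the algorithm of [4], ours need $T$ in advance and enumerate pairs of hypotheses, so they are not oracle-efficient. In a stream, the second term of our bound is negligible only when $T$ is large compared with $N^2/\nu^3$.

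## 2 Preliminaries

Let $Z_T=((x_t,y_t))_{t\le T}$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. For $S\subseteq\mathcal X$, write $\mathcal D(S)=\Pr[x\in S]$. A *stream* learner must decide whether to query $y_t$ before it sees $x_{t+1}$. A *pool* learner may query in any order.

Let $H$ be an ordered class of $N\ge2$ hypotheses. Write $\mathrm{err}(h)$ for true error and $\mathrm{err}(h,Z)$ for empirical error on $Z$. Let $h^*$ minimize $\mathrm{err}$, and put $\nu:=\mathrm{err}(h^*)$. Let $L(h)$ count the mistakes of $h$ on $Z_T$, and let $\hat h$ minimize $L$. Ties are always broken by the order on $H$. For $G\subseteq H$, let $\mathrm{DIS}(G)$ be the set of points on which members of $G$ disagree.

Fix $\delta\in(0,1/2]$, and put $\ell:=\ln(N/\delta)$ and $\zeta:=N^2e^{-10\ell}\le\delta/10^5$. The absolute constants $c_0$ and $C_0$ are sufficiently small and sufficiently large, respectively.

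We use Bernstein's inequality and the following consequence of it. If $X$ is a sum of independent $[0,1]$-valued variables, then with probability at least $1-2e^{-u}$,
$$X\le2\,\mathbb EX+4u\quad\text{and}\quad\mathbb EX\le2X+4u.\tag{1}$$

## 3 Algorithm

Set $\rho:=c_0\delta^2/\ell^2$, $a:=(C_0N^2\ell/T)^{1/3}$ and $T_0:=\lceil aT\rceil$. If $a>1/10$, query every label and return $\hat h$. Otherwise proceed as follows.

1. Query the first $T_0$ examples, forming a sample $Z'$.

   (a) Let $h_0$ be the ERM on $Z'$. Let $b:=16\,\mathrm{err}(h_0,Z')+15a$ and $G:=\{h\in H:\mathrm{err}(h,Z')\le b\}$. Write $e_t:=I[y_t\ne h_0(x_t)]$.

   (b) Start with $R:=\emptyset$. While some $h,h'\in G$ have a nonempty set $\mathrm{DIS}(\{h,h'\})\setminus R$ containing fewer than $aT_0/N$ examples of $Z'$, add that set to $R$. At the end, let $\mathcal S$ be the family of nonempty sets $\mathrm{DIS}(\{h,h'\})\setminus R$ with $h,h'\in G$.

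2. Query the next $T_0$ examples. Keep weights $w_0$ and $w_S$ for $S\in\mathcal S$, initially $1$. In round $t$:

   (a) Let $p_t(x)$ be $\sum_{S\ni x}w_S/w_0$, clipped to $[a,1]$.

   (b) Let $g_0:=p_t(x_t)-e_t-a$ and $g_S:=I[x_t\in S]\,(e_t/p_t(x_t)-1)$. Multiply each weight $w_i$ by $1+ag_i/8$.

   Let $\bar p$ be the average of these $T_0$ functions $p_t$.

3. Query each remaining example independently with probability $q_t:=q(x_t)$. Outside $\mathrm{DIS}(G)$, set $q:=0$. Inside it, set $q:=1$ if $x\in R$ or $b>\rho$, and $q:=\min\{1,\bar p/\rho\}$ otherwise.

4. Let $B_t$ indicate that $y_t$ was queried, and let $q_t:=1$ in steps 1 and 2. Return the minimizer over $G$ of
$$\tilde L(h):=\sum_{t:\,h(x_t)\ne h_0(x_t)}\left(1-\frac{2e_tB_t}{q_t}\right).$$

Step 4 is a weighted ERM in which each unqueried example receives the synthesized label $h_0(x_t)$. Since $L(h)-L(h_0)$ is the sum of $1-2e_t$ over the same indices, $\tilde L$ estimates error differences without bias. Its only noise comes from examples on which $h_0$ is wrong.

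Step 2 learns where those examples lie, using the multiplicative update of [6]. Step 3 then queries in proportion to the predicted error rate. This combines importance weighting [3] with the use of predictions as control variates, as in [17].

The effect is that the variance of each estimated error difference is about $\rho$ times the expected number of examples on which the two hypotheses disagree. The cost is about $\nu T/\rho$ labels. Pairs that disagree too rarely for such an estimate are handled by $R$, where every label is queried. It remains to show that noise this small seldom changes the winner.

## 4 Analysis

The first lemma gives each hypothesis a weight function of small norm, so that every pair places substantial weight on each point where it disagrees. It plays a role like that of orienting a one-inclusion graph [11], but for all distances at once.

**Lemma 1.** *Let $\mu$ be a finite measure on $\mathcal X$, let $G\subseteq H$, and let $r>0$. Put $d(h,h'):=\mu(h\ne h')$, and suppose $d\le d_{\max}$ on $G$. There are functions $\phi_h:\mathcal X\to[0,2/\sqrt r]$, for $h\in G$, such that:*

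1. *$\int\phi_h^2\,d\mu\le4\ell$ and $\int\phi_h\,d\mu\le3\sqrt{\ell d_{\max}}$;*
2. *if $d(h,h')\ge r$ and $h(x)\ne h'(x)$, then $\phi_h(x)+\phi_{h'}(x)\ge d(h,h')^{-1/2}$.*

*Proof.* For $\beta\ge0$, let $\pi_{h,\beta}$ be the distribution on $G$ with $\pi_{h,\beta}(g)\propto e^{-\beta d(h,g)}$. Define
$$f_{h,\beta}(x):=\pi_{h,\beta}\{g:g(x)\ne h(x)\},\qquad\phi_h(x):=\int_0^{1/r}\beta^{-1/2}f_{h,\beta}(x)\,d\beta .$$
Since $0\le f\le1$, we have $0\le\phi_h\le2/\sqrt r$.

Let $M(\beta):=\int f_{h,\beta}\,d\mu$. This is the mean of $d(h,g)$ under $\pi_{h,\beta}$, so $M\le d_{\max}$. It is also the negative derivative of $\ln\sum_ge^{-\beta d(h,g)}$, which lies in $[0,\ln N]$. Hence $\int_0^\infty M\le\ell$.

Using $f_{h,\alpha}f_{h,\beta}\le f_{h,\beta}$ for $\alpha\le\beta$,
$$\int\phi_h^2\,d\mu\le2\int_0^\infty\beta^{-1/2}M(\beta)\int_0^\beta\alpha^{-1/2}\,d\alpha\,d\beta=4\int_0^\infty M\le4\ell .$$
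Splitting $\int\beta^{-1/2}M(\beta)\,d\beta$ at $\beta=\ell/d_{\max}$ gives the second bound in part 1.

For part 2, write $d=d(h,h')$. The triangle inequality gives $\pi_{h',\beta}\ge e^{-2\beta d}\pi_{h,\beta}$. Every $g$ disagrees at $x$ with exactly one of $h,h'$, so $f_{h,\beta}(x)+f_{h',\beta}(x)\ge e^{-2\beta d}$. By Jensen's inequality,
$$\phi_h(x)+\phi_{h'}(x)\ge\int_0^{1/d}\beta^{-1/2}e^{-2\beta d}\,d\beta=\frac2{\sqrt d}\int_0^1e^{-2v^2}dv\ge\frac{2e^{-2/3}}{\sqrt d}\ge\frac1{\sqrt d}.\qquad\square$$

Next is the isolation lemma. For its statement only, let $L(h)$ be an arbitrary fixed offset plus the number of mistakes of $h$ on $n$ i.i.d. examples from a distribution $P$. Let $d(h,h'):=nP(h\ne h')$. Call $h\in G$ *$\gamma$-close* if
$$L(h)\le L(h')+\gamma\sqrt{d(h,h')}\quad\text{for all }h'\in G .$$
The proof tilts $P$ slightly in favor of $h$. This moves the events "$h$ is $\gamma$-close" into disjoint events, whose probabilities sum to at most one.

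**Lemma 2.** *Let $0<\gamma\le1/4$ and $\sqrt r\ge10400\,\ell/\gamma$. Suppose that $d\le n/(24\sqrt\ell)$ on $G$.*

1. *If $d(h,h')\ge r$ for all distinct $h,h'\in G$, then the expected number of $\gamma$-close hypotheses is at most $e^{104\gamma\ell}+2\zeta$.*
2. *With no lower bound on distances, consider the set of $h\in G$ such that $L(h)\le L(h')+\frac\gamma2\sqrt{d(h,h')+r}$ for all $h'\in G$. It can be covered by $d$-balls of radius $441\ell^2r$, centered in $G$, whose expected number is at most $e^{2+104\gamma\ell}+3\zeta$.*

*Proof.* Take $\phi_h$ from Lemma 1, with $\mu$ equal to $n$ times the marginal of $P$. Put $\lambda:=4\gamma$ and
$$\psi_h(x,y):=\phi_h(x)\,y\,h(x),\qquad v_h:=\lambda(\psi_h-\mathbb E_P\psi_h),\qquad dP_h:=(1+v_h)\,dP .$$
Then $|v_h|\le16\gamma/\sqrt r\le\lambda/2$, so $P_h$ is a probability distribution. Also $n\,\mathbb E_Pv_h^2\le4\lambda^2\ell$.

*The tilt is cheap.* Let $\Lambda:=dP_h^n/dP^n$. Since $1+1/\lambda\le2/\lambda$ and $e^z\le1+z+z^2$ for $z\le1$,
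$$\mathbb E_{P_h^n}\Lambda^{1/\lambda}=\big(\mathbb E_P(1+v_h)^{1+1/\lambda}\big)^n\le\big(1+4\,\mathbb E_Pv_h^2/\lambda^2\big)^n\le e^{16\ell}.$$
By Markov's inequality, $P_h^n(\Lambda>e^{26\lambda\ell})\le e^{-10\ell}$. So every event $A$ satisfies
$$P_h^n(A)\le e^{104\gamma\ell}P^n(A)+e^{-10\ell}.\tag{2}$$

*The tilt favors $h$.* Fix $h'$, write $d=d(h,h')$, and let $g(x,y):=I[h'(x)\ne y]-I[h(x)\ne y]$. Note that $g\cdot y\,h(x)=I[h(x)\ne h'(x)]$. Replacing $P$ by $P_h$ therefore raises the mean of $L(h')-L(h)$ by
$$m_{hh'}=\lambda\int_{h\ne h'}\phi_h\,d\mu-\lambda\,(\mathbb E_P\psi_h)\,(n\,\mathbb E_Pg).$$
The last term has magnitude at most $3\lambda d\sqrt{\ell d_{\max}}/n\le\lambda\sqrt d/8$, where $d_{\max}=n/(24\sqrt\ell)$. By Lemma 1,
$$m_{hh'}\ge-\tfrac12\gamma\sqrt d\ \text{ always},\qquad m_{hh'}+m_{h'h}\ge3\gamma\sqrt d\ \text{ if }d\ge r.\tag{3}$$

Couple each example from $P$ maximally with one from $P_h$. The resulting change in $L(h')-L(h)$ is a sum of $n$ independent terms in $[-2,2]$. Their second moments sum to at most
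$$2n\,|P_h-P|(h\ne h')\le32\gamma d/\sqrt r .$$
Put $\bar d:=\max\{d,r\}$. By Bernstein's inequality, the change is at least $m_{hh'}-\gamma\sqrt{\bar d}/4$, except with probability $\exp(-\gamma\sqrt r/1040)\le e^{-10\ell}$.

*Part 1.* Let $A_h$ be the event that $L(h')-L(h)\ge m_{hh'}-\frac54\gamma\sqrt{d(h,h')}$ for all $h'\ne h$. The coupling and (2) give
$$P^n(h\text{ is }\gamma\text{-close})\le P_h^n(A_h)+Ne^{-10\ell}\le e^{104\gamma\ell}P^n(A_h)+(N+1)e^{-10\ell}.$$
If $A_h$ and $A_{h'}$ both held, adding their inequalities would give $0\ge\gamma\sqrt{d(h,h')}/2$, by (3). So these events are disjoint, and summing over $h$ proves the claim.

*Part 2.* Draw independent exponential variables $\omega_h$ with mean $\gamma\sqrt r$, and let $L^+(h):=L(h)-\omega_h$. Redefine $A_h$ using $L^+$, and for pairs with $d<r$ require $L^+(h')>L^+(h)$ instead. The events are still disjoint.

In the tilted experiment for $h$, also increase $\omega_h$ by $2\gamma\sqrt r$. This multiplies the density by at most $e^2$. Suppose $h$ was $\gamma$-close for $L^+$ and the co coupling bounds hold. Then $A_h$ holds after the tilt, because each pair with $d<r$ has margin at least $(2-1-\frac12-\frac14)\gamma\sqrt r>0$. So the expected number of hypotheses that are $\gamma$-close for $L^+$ is at most $e^{2+104\gamma\ell}+2\zeta$.

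Suppose $\max_h\omega_h\le10\ell\gamma\sqrt r$, and let $h$ belong to the set in the statement. As in Ekeland's variational principle, let $h^\circ$ minimize $L^+(\cdot)+\gamma\sqrt{d(\cdot,h)}$. Since $\sqrt d$ satisfies the triangle inequality, $h^\circ$ is $\gamma$-close for $L^+$. With $d=d(h^\circ,h)$,
$$\gamma\sqrt d\le L^+(h)-L^+(h^\circ)\le\tfrac\gamma2(\sqrt d+\sqrt r)+10\ell\gamma\sqrt r .$$
Thus $d\le441\ell^2r$. The supposition fails with probability at most $Ne^{-10\ell}$, in which case we use $N$ balls. Averaging over $\omega$ finishes the proof. $\square$

We return to the algorithm. The next lemma collects what its first two steps achieve.

**Lemma 3.** *With probability at least $1-20\zeta$:*

1. *$\hat h\in G$, $b\le32(\nu+a)$, and $\mathrm{err}(h)\le3b$ for all $h\in G$;*
2. *$\mathcal D(R)\le3a$, and $\mathcal D(S)\ge a/(4N)$ for all $S\in\mathcal S$;*
3. *$\mathbb E\bar p(x)\le3b+2a$, and every $S\in\mathcal S$ satisfies*
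$$\mathbb E\left[\frac{I[x\in S,\ y\ne h_0(x)]}{\bar p(x)}\right]\le2\,\mathcal D(S)+\frac{128\ell}{aT_0}.$$

*Proof.* Apply (1) with $u=10\ell$ to every hypothesis, on both $Z'$ and $Z_T$. True and empirical errors are then each at most twice the other plus $a$. It follows that $\mathrm{err}(\hat h)\le4\nu+3a$ and $\mathrm{err}(\hat h,Z')\le8\nu+7a$. Also $\nu\le2\,\mathrm{err}(h_0,Z')+a$ and $\mathrm{err}(h_0,Z')\le2\nu+a$. These inequalities give part 1.

Call two hypotheses *equivalent* if they agree outside $R$. Each addition to $R$ merges two equivalence classes, so there are at most $N-1$ additions. Hence $R$ and all $S\in\mathcal S$ belong to a fixed family of at most $2N^{2N}$ sets. Apply (1) to this family with $u=(2N+10)\ell$, for which $4u/T_0\le a/(2N)$. The frequency of $R$ in $Z'$ is at most $a$, and that of each $S$ is at least $a/N$. This gives part 2.

In a round of step 2, write $p=p_t(x_t)$ and $W=\sum_{S\ni x_t}w_S$. Then
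$$\sum_iw_ig_i=(W-w_0p)(e_t-p)/p-w_0a\le0,$$
as one checks in the three cases $p=W/w_0$, $p=1$ and $p=a$. So the total weight never exceeds $N^2$.

Fix one weight, and let $z_t=ag_i/8\in[-1/8,1/8]$ be its update in round $t$. Then $\prod_t(1+z_t)\le N^2$. Let $\mathbb E_t$ denote expectation given the past. The product of the ratios $(1+z_t)^{-1}/\mathbb E_t(1+z_t)^{-1}$ has mean one, and $(1+z)^{-1}\le1-z+2z^2$. Markov's inequality therefore gives
$$\sum_t\mathbb E_t[z_t-2z_t^2]\le12\ell$$
except with probability $e^{-10\ell}$. Equivalently, the average of $\mathbb E_t[g_i-ag_i^2/4]$ over the rounds is at most $96\ell/(aT_0)$.

For $g_0$, use $g_0^2\le1$ and $\mathbb E_te_t\le3b$. For $g_S$, use
$$g_S-ag_S^2/4\ge I[x_t\in S]\left(\tfrac34e_t/p-\tfrac54\right)$$
and the convexity of $1/p$. A union bound over the weights gives part 3. $\square$

If $b>\rho$, all relevant labels are queried. So suppose $b\le\rho$, which implies $a\le\rho$. Condition on steps 1 and 2, assuming the conclusions of Lemma 3 other than $\hat h\in G$. Condition also on the positions and values of the examples in step 3 that fall in $R$.

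The other $n$ examples are i.i.d. from $P:=\mathcal D(\,\cdot\mid x\notin R)$. By (1), $n\ge T/2$ except with probability $\zeta$, and we assume this. Define
$$d(h,h'):=nP(h\ne h'),\qquad r:=128\ell/a^2,\qquad\xi(h,h'):=\tilde L(h)-\tilde L(h')-\big(L(h)-L(h')\big).$$
On $G$ we have $d\le12\rho n\le n/(24\sqrt\ell)$.

**Lemma 4.** *With probability at least $1-2\zeta$ over these $n$ examples, all $h,h'\in G$ and $u\in[0,1]$ satisfy*
$$\Pr\left[\xi(h,h')\le-u\sqrt{d(h,h')+r}\ \Big|\ Z_T\right]\le e^{-u^2/(42\rho)}.$$

*Proof.* Let $S=\mathrm{DIS}(\{h,h'\})\setminus R$ and $d=d(h,h')$. Then $\xi(h,h')$ is the sum of $\pm2e_t(1-B_t/q_t)$ over the examples of step 3 in $S$. Given $Z_T$, these terms are independent, centered, and bounded by $2\rho/a$. Their total variance is $4V$, where $V:=\sum e_t(1-q_t)/q_t$.

We have $(1-q)/q\le\rho/\bar p\le\rho/a$ on $S$. Lemma 3 gives $\mathbb EV\le2\rho(d+r)$. Applying (1) to $aV/\rho$ gives $V\le5\rho(d+r)$ for all pairs, except with probability $2\zeta$. Bernstein's inequality finishes the proof, since $a\sqrt{d+r}\ge1$. $\square$

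Lemmas 2 and 4 now combine to give exactness.

**Theorem 1.** *For any finite $H$, any $\mathcal D$ and $T$, and any $\delta\in(0,1/2]$, the algorithm returns $\hat h$ with probability at least $1-\delta$.*

*Proof.* We keep the conditioning above. Within an equivalence class of $G$, the differences of $L$ and of $\tilde L$ coincide, and the conditioning fixes them. Keep only the best hypothesis of each class. Both the output and the minimizer of $L$ over $G$ are kept. Distinct kept hypotheses satisfy $d\ge aT/(8N)\ge r$.

Put $\gamma:=\sqrt{84\rho}$ and $J:=\lceil\sqrt{10\ell}\rceil$. For small $c_0$, we have $J\gamma\le1/4$ and $\epsilon:=104\gamma\ell\le\delta/12$. Also $\sqrt r\ge\sqrt{128\ell}/\rho\ge10400\,\ell/\gamma$. So Lemma 2 applies with margin $j\gamma$ for each $1\le j\le J$.

Let $M_j$ count the kept hypotheses that are $j\gamma$-close, excluding the minimizer of $L$, which always is. Then
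$$\mathbb EM_j\le e^{j\epsilon}-1+2\zeta\le\epsilon e^j+2\zeta .$$

If $h$ is not $j\gamma$-close, the sample determines an $h'$ with
$$L(h)-L(h')>j\gamma\sqrt{d(h,h')}\ge j\gamma\sqrt{(d(h,h')+r)/2}.$$
On the event of Lemma 4, such an $h$ is returned with conditional probability at most $e^{-j^2}$. Group the hypotheses by the least $j$ for which they are $j\gamma$-close. The output then differs from the minimizer of $L$ over $G$ with probability at most
$$2\zeta+Ne^{-J^2}+\sum_{j=1}^Je^{-(j-1)^2}\,\mathbb EM_j\le6\epsilon+7\zeta .$$
Adding the failure probabilities of Lemma 3 and of $n\ge T/2$ gives a total below $\delta$. $\square$

To count labels, recall the disagreement coefficient [9]. With $B(h,u):=\{h'\in H:\Pr[h(x)\ne h'(x)]\le u\}$, let
$$\theta_h:=\max\Big\{1,\ \sup_{u>0}\frac{\mathcal D(\mathrm{DIS}(B(h,u)))}u\Big\},\qquad\theta:=\theta_{h^*}.$$

**Theorem 2.** *For any finite $H$, any $\mathcal D$ and $T$, and any $\delta\in(0,1/2]$, with probability at least $1-\delta$ the number of queries is*
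$$O\left(\min\left\{\theta,\frac{\ell^2}{\delta^2}\right\}\cdot\left(\nu T+\ell^{1/3}(NT)^{2/3}\right)\right).$$

*Proof.* The case $a>1/10$ is immediate. Otherwise assume the event of Lemma 3. Since $G\subseteq B(h^*,3b+\nu)$, we have $\mathbb Eq\le\theta(3b+\nu)$. If $b\le\rho$, we also have $\mathbb Eq\le3a+(3b+2a)/\rho$. If $b>\rho$, then $\mathbb Eq\le1<b/\rho$. By (1), there are at most $2T_0+2T\,\mathbb Eq+40\ell$ queries, except with probability $\zeta$. Finally, $b\le32(\nu+a)$. $\square$

The algorithm needs to know neither $\theta$ nor $\nu$. Its leading term is never worse than that of [4] by more than a constant factor. For constant $\delta$ and $\theta$ of order $N$, the coefficient of $\nu T$ is exponentially smaller.

## 5 Pools

A pool learner can first find the hypotheses that are still in contention, and then go back for the labels that separate them. This removes the polynomial dependence on both $1/\delta$ and $N$.

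**Theorem 3.** *For any finite $H$, any $\mathcal D$ and $T$, and any $\delta\in(0,1/2]$, a pool learner given $\bar\theta\ge\max_{h\in H}\theta_h$ can return $\hat h$ with probability at least $1-\delta$. With probability at least $9/10$, its number of queries is*
$$O\left(\ell^3\left(\nu T+(\bar\theta\ell)^{1/3}T^{2/3}\right)\right).$$

*Proof.* Run steps 1–3 with $\rho:=c_0/\ell^3$ and $a:=(C_0\bar\theta\ell/T)^{1/3}$, keeping $R=\emptyset$. Parts 1 and 3 of Lemma 3, and Lemma 4, still hold. Their proofs used only $a^3T\ge C_0\ell$ and that $\mathcal D(R)$ is small. As in Theorem 2, these steps make $O((\nu+a)T/\rho)$ queries. If $a>1/10$ or $b>\rho$, finish as before.

Otherwise let $\gamma:=1/(100\ell)$. Let $\hat d(h,h')$ count the examples of step 3 on which $h$ and $h'$ disagree, and define
$$V:=\left\{h\in G:\ \tilde L(h)\le\tilde L(h')+\tfrac\gamma6\sqrt{\hat d(h,h')+r}\ \text{ for all }h'\in G\right\}.$$
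Query all labels in $\mathrm{DIS}(V)$ and return the minimizer of $L$ over $V$.

By Lemma 4 and (1), except with probability $10\zeta$, all pairs satisfy
$$|\xi|\le\tfrac\gamma{10}\sqrt{d+r}\quad\text{and}\quad(d+r)/2\le\hat d+r\le2(d+r).$$
Then $\hat h\in V$, so the learner is exact. Moreover, $V$ lies in the set covered by part 2 of Lemma 2. That lemma applies because $r\ge128\ell/\rho^2$, and it gives $O(1)$ balls in expectation.

At a point of $\mathrm{DIS}(V)$, either the center of some ball disagrees with $h_0$, or some ball disagrees internally. By (1), applied to all pairs and all possible centers, each ball accounts for
$$O(bT+\bar\theta\ell^2r+\ell)=O(\nu T+\ell^2aT)$$
examples. Markov's inequality on the number of balls finishes the proof. $\square$

## 6 Lower bound

A stream learner must treat early examples before it knows which hypotheses will compete at the end. We build a class in which the winner involves many close comparisons, at locations that the early examples do not reveal. The bound holds even if the learner knows $\mathcal D$ and may return any minimizer of $L$.

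**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $s$ be prime, let $m$ be an integer with $C\ln s\le m\le s$, and let $0<\nu\le1/s$. Put $\kappa:=\ln m/\ln s$. There are a class of $s^22^m$ hypotheses and a distribution with best error $\nu$ and $\max_h\theta_h\le2s$ such that, for all large $T$, the following holds. Any stream learner that makes fewer than $c\kappa s\nu T$ queries with probability at least $1/2$ fails to return a minimizer of $L$ with probability at least $c\min\{1,m\sqrt{\kappa/s}\}$.*

*Proof.* Let $i$ range over $m$ distinct elements of the field $\mathbb F_s$, and let $j$ range over $\mathbb F_s$. Each *cell* $(i,j)$ has two points of mass $w$, each labeled $+1$ with probability $1/s$. The remaining mass lies on one point that is always labeled $-1$.

A *line* consists of the $m$ cells $(i,\alpha i+\beta)$, for some $\alpha,\beta\in\mathbb F_s$. A hypothesis chooses a line and one point in each of its cells, and predicts $+1$ on just those points. Every hypothesis has error $mw(3-2/s)$, and we choose $w$ to make this $\nu$. Then $\nu/3\le mw\le\nu/2$, so the cells have total mass at most one. Distinct lines share at most one cell, which gives $\theta_h\le\max\{m,ms/(m-1)\}\le2s$.

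The *score* of a point is minus the sum of its labels in the sample. The ERM takes the point of lower score in each cell, on the line $W$ with the least total. Break ties between lines uniformly at random. Translation by a line preserves $\mathcal D$, so $W$ is uniform on the $s^2$ lines.

*The early queries miss $W$.* Let $k:=\lceil100/\kappa\rceil$, and call the first $t_0:=\lfloor T/k\rfloor$ examples *early*. The sample contains $k$ independent blocks of this size, and $W$ depends on them symmetrically. So the mutual information between $W$ and the early examples is at most $2\ln s/k\le\ln m/50$.

Call a cell *hidden* if at least $wt_0/2$ of its early examples are not queried. With probability $1-o(1)$ as $T\to\infty$, every cell has at least $wt_0$ early examples. For small $c$, the query bound is below $mswt_0/20$. Hence, with probability at least $1/2-o(1)$, at most $ms/10$ cells are not hidden.

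In that case, let $\mathcal B$ be the set of lines with at least $m/5$ cells that are not hidden. Otherwise let $\mathcal B:=\emptyset$. The cells of a uniformly random line are pairwise independent, so Chebyshev's inequality gives $|\mathcal B|\le10s^2/m$. By Fano's inequality, for large $C$,
$$\Pr[W\in\mathcal B]\le\frac{\ln m/50+\ln2}{\ln(m/10)}\le\frac1{20}.$$

*Resampling.* Form $Z_T'$ from $Z_T$ by redrawing the unqueried early labels. Given the learner's view and all the later labels, the two samples are i.i.d. So the learner fails with probability at least half the probability that $Z_T$ and $Z_T'$ have no minimizer in common.

Center the scores and divide them by $\sqrt{w(T-t_0)}$. Let $A$ and $A'$ be the vectors of early contributions in the two samples, and let $U$ be their common later contribution. Then $U$ is independent of the early data and the redrawn labels. It converges to a Gaussian with covariance $I-w(1-2/s)^2\mathbf 1\mathbf 1^\top$.

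Adding a common value to all scores changes no comparison between hypotheses. So for events defined by such comparisons, we may replace $U$ by a standard Gaussian vector. This changes probabilities by $o(1)$, uniformly in the early data, because the comparisons are finitely many linear inequalities with fixed normals. We make this replacement, after which minimizers are almost surely unique.

*Most cells of $W$ are at risk.* For a cell with points $1,2$, let
$$\Delta:=(A_1-A_2)-(A_1'-A_2'),\qquad M:=\min\{A_1+U_1,\ A_2+U_2\}.$$
Given the learner's early view, the variables $\Delta$ are independent across cells. In a hidden cell, $\Delta$ is a sum of small independent symmetric terms with total variance at least $1/(sk)$. Put $\tau:=1/(100\sqrt{sk})$. By the Berry–Esseen theorem, $|\Delta|\ge\tau$ with probability at least $0.99$ for large $T$. By Hoeffding's inequality, no line has more than $m/10$ hidden cells with $|\Delta|<\tau$, except with probability $s^2e^{-m/100}$.

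On a fixed line, the $4m$ coordinates of $A$ and $U$ are asymptotically Gaussian with covariance at most $I$. Their squares sum to at most $10m$, except with probability $e^{-m}+o(1)$. When they do, all but $m/10$ of the line's cells satisfy $|A_1|,|A_2|\le10$ and $|M|\le20$.

Call a cell *at risk* if it satisfies these three bounds and $|\Delta|\ge\tau$. Since $m\ge C\ln s$, union bounds over the lines show that $W$ has at least $m/2$ cells at risk with probability at least $1/3$.

*One of them flips.* Condition on the early data, the redrawn labels, and the value of $M$ in every cell. This determines $W$ and the cells at risk. The differences $Y:=(A_1+U_1)-(A_2+U_2)$ remain independent across cells.

Let $\varphi$ be the standard normal density. The density of $M$ given $A$ is at most one. So in a cell at risk, the conditional density of $Y$ is at least $c_1:=\varphi(31)^2$ on $[-1,1]$. With probability at least $c_1\tau$, then, $Y$ lies strictly between $0$ and $\Delta$.

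The corresponding difference in $Z_T'$ is $Y-\Delta$, which then has the opposite sign. If this happens in a cell of $W$, the unique minimizer for $Z_T$ is not a minimizer for $Z_T'$. The learner therefore fails with probability at least
$$\tfrac16\left(1-(1-c_1\tau)^{m/2}\right)-o(1).$$
Since $\tau=\Theta(\sqrt{\kappa/s})$, the theorem follows. $\square$

**Corollary 1.** *Given $N,\theta,\nu,\delta$, let $K:=\min\{\theta,\ln^2N/\delta^2,1/\nu\}$. Suppose $K$ exceeds a large absolute constant and $\delta$ is below a small one. Consider the worst case over classes of at most $N$ hypotheses and distributions with best error at most $\nu$ and disagreement coefficient at most $\theta$. For all large $T$, the label budget needed by an exact stream learner is:*

1. *$\Theta(K\nu T)$, if $\delta\ge1/\ln N$;*
2. *$\Omega(K\nu T/\ln^2K)$, if $K\le N^{c'}$ for a small absolute constant $c'$.*

*Proof.* The upper bound follows from Theorems 1 and 2, applied with $\delta/2$, and from the trivial bound $T$.

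For the lower bounds, take $m:=\min\{s,\lfloor\ln N\rfloor\}$ in Theorem 4. In part 1, let the prime $s$ be a small constant multiple of $K$. Then $s\le\ln^4N$, so $\kappa\ge1/5$. In part 2, let $s$ be a small constant multiple of $K/\ln K$, so that $\kappa\ge1/\ln K$. In both cases $C\ln s\le m$, $s^22^m\le N$, $2s\le\theta$, $\nu\le1/s$, and $c\min\{1,m\sqrt{\kappa/s}\}>\delta$. $\square$

When $\delta$ is a small negative power of $N$, some problems thus force an exact stream learner to query $N^{\Omega(1)}\nu T$ labels. On the same sample, and for large $T$, the pool learner of Theorem 3 queries only $O(\nu T\log^3N)$ labels with probability $9/10$. Separations between streams and pools were previously shown for the number of unlabeled examples [15]. We have not determined the right power of $\log N$ for pools, or whether either upper bound can be attained with an ERM oracle alone.

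## References

[1] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. In *ICML*, 2006.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[3] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[4] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Active learning with an ERM oracle. Manuscript.

[5] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7, 2006.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

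[8] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *NIPS*, 2007.

[9] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[10] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[11] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[12] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. Schapire. Efficient and parsimonious agnostic active learning. In *NIPS*, 2015.

[13] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[14] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

[15] S. Sabato and T. Hess. Interactive algorithms: from pool to stream. In *COLT*, 2016.

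[16] C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. In *NIPS*, 2014.

[17] T. Zrnic and E. Candès. Active statistical inference. In *ICML*, 2024.
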